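# A Carleman Criterion for Power Response Forward Regression in Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal square response forward regression estimates the central subspace from the second moments of the predictors, weighted by the squared response. It relies on an eigenvalue inequality that involves the unknown link function. This paper asks which power of the response makes such an inequality hold for every polynomial link. For a broad class of elliptical predictors, the answer is given by the partial sums $\mathcal C(N)$ of Carleman's series from the moment problem. Up to constants, the power $m$ detects all links of degree $q$ exactly when $m\ge \mathcal C(qm)$. A fixed number of powers recovers the whole central subspace for polynomial links of all degrees if and only if the series converges, and the resulting estimator is root-$n$ consistent. For sufficiently dispersed lognormal scale mixtures, the response and its square are enough.

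## 1 Introduction

A regression with many predictors becomes manageable when the response depends on only a few linear combinations of them. Sufficient dimension reduction seeks these combinations without specifying the link function (Li, 1991; Cook, 1998). Let $X\in\mathbb R^p$ have covariance matrix $\Sigma$, and write $Z=\Sigma^{-1/2}\{X-\mathrm E(X)\}$. We consider the model

$$Y=f(W)+\varepsilon,\qquad W=k^{-1/2}\mathrm B^\top Z, \tag{1}$$

where $\mathrm B^\top\mathrm B=\mathrm I_k$, the link $f$ is an unknown nonconstant polynomial, and $\varepsilon$ is independent of $X$. The central subspace $\mathcal S\subseteq\mathrm{Span}(\mathrm B)$ is the smallest subspace such that $f(W)$ depends only on the projection of $Z$ onto it. On the scale of $X$ it is $\Sigma^{-1/2}\mathcal S$.

Inverse regression methods estimate $\mathcal S$ from moments of $Z$ given $Y$. They include sliced inverse regression (Li, 1991), sliced average variance estimation (Cook and Weisberg, 1991) and directional regression (Li and Wang, 2007).

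Forward regression methods include least squares (Li and Duan, 1989), principal Hessian directions (Li, 1992) and the iterative Hessian transformation (Cook and Li, 2002). Yin and Cook (2002) used several powers of the response. The principal square response forward regression (PSRFR) method of Li, Wang, Gao and Ng (2024) is based on $\mathrm E(Y^2ZZ^\top)$ for elliptical predictors. Their Assumption 2 requires the eigenvalues on $\mathcal S$ to exceed the remaining ones. This cannot be checked without knowing the link.

For normal predictors and polynomial links, Chen and Meka (2020) showed that thresholding the response always reveals a direction, and they iterated this step. Damian, Lee and Bruna (2025) and Diakonikolas et al. (2025) developed general sequential procedures. For single-index links, Lee, Oko, Suzuki and Wu (2024, Proposition 6) showed that some power of the response, bounded in terms of the degree, has a nonzero first- or second-order signal. Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) treated spherically symmetric predictors, with general transformations of the data. To our knowledge, none of this work determines the required power, or whether it must grow with the degree for non-normal predictors.

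This paper answers both questions. The required power is determined, up to constants, by the partial sums of Carleman's series. A bounded number of powers serves all degrees precisely when Carleman's condition for moment determinacy *fails*. Thus heavy tails can remove the need to know anything about the degree of the link.

Section 2 presents the estimator and the theorems. Section 3 works out the required power for specific distributions, and Section 4 concludes. All proofs are in the Appendix.

## 2 Proposed Methodology

Whenever powers up to $m$ are used, we suppose that $\mathrm E(\varepsilon^{2m})<\infty$. We write $\|\rho\|_s=\{\mathrm E(\rho^s)\}^{1/s}$ for a nonnegative random variable $\rho$.

### 2.1 Power Response Estimator

**Assumption 1.** The vector $Z$ has finite moments of all orders and a density $g(\|z\|)$, where $g$ is nonincreasing and $t\mapsto\log g(e^t)\in[-\infty,\infty)$ is concave. Moreover, $p\ge k+2$.

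This covers the normal distribution, all power exponential distributions, the uniform distribution on a ball, and lognormal scale mixtures of normal distributions.

Write $W=\rho\theta$, where $\rho=\|W\|$ and $\theta$ is uniform on the unit sphere of $\mathbb R^k$, independently of $\rho$. Then $\mathrm E(\rho^2)=1$. Let $\nu$ be the law of $\rho$ reweighted by $\rho^2$. Let $\tilde\nu$ be the law of $rU^{1/k}$, where $r\sim\nu$ and $U$ is an independent uniform variable on $(0,1)$. For a function $H$ of polynomial growth, put $\bar H(r)=\mathrm E\{H(r\theta)\}$.

**Lemma 1.** *We have*

$$\mathrm E\{H(W)ZZ^\top\}=\lambda_0(H)\,\mathrm I_p+\Gamma(H),$$

*where the range of $\Gamma(H)$ lies in $\mathrm{Span}(\mathrm B)$, and lies in $\mathcal S$ if $H$ is a function of $f$. Furthermore,*

$$\lambda_0(H)=\int\bar H\,d\tilde\nu,\qquad \delta(H):=\operatorname{tr}\Gamma(H)=k\int\bar H\,d(\nu-\tilde\nu). \tag{2}$$

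Appendix A.1 proves the lemma. Call an integer $m\ge2$ **adequate for degree $q$** if $\delta(|f|^m)>0$ for every nonzero polynomial $f$ on $\mathbb R^k$ of degree at most $q$ with $\mathrm E f(W)=0$. In that case every leading eigenvector of $\mathrm E\{|f(W)|^mZZ^\top\}$ belongs to $\mathcal S$.

For $k=1$ and $m=2$, adequacy says that Assumption 2 of Li et al. (2024) holds for all links of degree at most $q$, once the response is centered and the predictors are standardized. The error term then adds only a multiple of $\mathrm I_p$.

**Remark 1.** Standardization matters. The matrix used by Li et al. (2024) has the form $\lambda_0\Sigma^{-1}+\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ with $\lambda_0>0$. Its eigenvectors can span the central subspace only if that subspace is invariant under $\Sigma$. We therefore compute eigenvectors on the scale of $Z$ and transform back.

Adequacy provides one direction. To obtain the others, we condition on the directions already found, using a kernel U-statistic as in Damian et al. (2025). For a subspace $V$, let $\Pi$ be the projection onto $V$, let $Q=\mathrm I_p-\Pi$, and put

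$$D(z)=Qzz^\top Q-\frac{\|Qz\|^2}{p-\dim V}\,Q .$$

With $(Y',Z')$ an independent copy of $(Y,Z)$, define

$$\Lambda_m(V)=\sum_{l=1}^m\mathrm E\Big\{(YY')^l\,e^{-\|\Pi(Z-Z')\|^2/2}\,D(Z)D(Z')\Big\}. \tag{3}$$

The response enters only through $Y,\dots,Y^m$.

**Algorithm 1** (the dimension of $\mathcal S$ is given).

1. Standardize the predictors by their sample mean and sample covariance matrix $S_n$. Set $\hat V=\{0\}$.
2. Estimate $\Lambda_m(\hat V)$ by averaging over ordered pairs of distinct observations. Add its leading eigenvector in $\hat V^\perp$ to $\hat V$.
3. Repeat Step 2 until $\dim\hat V=\dim\mathcal S$, and return $S_n^{-1/2}\hat V$.

### 2.2 The Required Power

Define

$$\mathcal C(N)=\sum_{s=1}^N\frac1{\|\rho\|_{2s}} .$$

The condition $\mathcal C(\infty)=\infty$ is Carleman's (1926) sufficient condition for a distribution to be determined by its moments. It does not depend on $k$, because the ratio of $\|\rho\|_{2s}$ to $(\mathrm E\|Z\|^{2s})^{1/(2s)}$ lies between positive constants depending only on $p$.

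**Theorem 1.** *Suppose that Assumption 1 holds and $\mathrm E(Z_1^4)\le\kappa$. There is a constant $A$, depending only on $\kappa$, such that the following hold for all integers $m\ge2$ and $q\ge1$.*

*(a) If $m\ge A\,\mathcal C(qm)$, then $m$ is adequate for degree $q$. More precisely, $\delta(|f|^m)\ge\lambda_0(|f|^m)/A$ for every centered polynomial $f$ of degree at most $q$.*

*(b) If $m\le A^{-1-k/m}\,\mathcal C(qm)$, then some nonconstant centered polynomial $f$ of degree at most $q$ makes $\mathrm E\{|f(W)|^mZZ^\top\}$ a multiple of $\mathrm I_p$.*

The two parts are proved in Appendices A.2 and A.3. For $m\ge k$, the two thresholds differ by a factor that depends only on $\kappa$.

Theorem 1(b) concerns a single power. The next result allows several powers to be combined, and it concerns the whole central subspace.

**Theorem 2.** *Suppose that Assumption 1 holds and $p>2k$.*

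*(a) If $\mathcal C(\infty)<\infty$, there is an $m$, depending only on the law of $Z$, with the following property. For every polynomial link and every subspace $V\subsetneq\mathcal S$, all leading eigenvectors of $\Lambda_m(V)$ lie in $\mathcal S\cap V^\perp$. Hence the population version of Algorithm 1 recovers the central subspace.*

*(b) If $\mathcal C(\infty)=\infty$, then for every $m$ there is a polynomial link with $\mathcal S=\mathrm{Span}(\mathrm B)$ such that $\mathrm E(Y^lZ)=0$ and $\mathrm E(Y^lZZ^\top)$ is a multiple of $\mathrm I_p$ for all $l\le m$. In particular, $\Lambda_m(\{0\})=0$.*

Appendix A.4 contains the proof. In case (b), no method based on these moments can find even a first direction.

The power supplied by Theorem 2(a) may be large. For sufficiently heavy tails it can be taken to be two, as in PSRFR.

**Theorem 3.** *Under Assumption 1, let $e_s=\mathrm E\|Z\|^{2s}$.*

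*(a) If $e_{s-1}e_{s+1}\ge50\,e_s^2$ for all $s\ge1$, then the square is adequate for every degree.*

*(b) Let $Z$ be proportional to $e^{\sigma G_0}G$, where $(G_0,G)$ is standard normal in $\mathbb R^{1+p}$ and $\sigma\ge1$. Then (a) applies. If also $p>2k$, the conclusion of Theorem 2(a) holds with $m=2$.*

See Appendix A.5 for the proof.

### 2.3 Asymptotic Properties

**Theorem 4.** *Let $m$ be as in Theorem 2(a) or Theorem 3(b). Fix $p$ and the link, and apply Algorithm 1 to $n$ independent observations. The projection onto its output differs from the projection onto $\Sigma^{-1/2}\mathcal S$ by $O_p(n^{-1/2})$.*

This is proved in Appendix A.6. Neither $m$ nor the kernel in (3) is adjusted to the link or to $n$.

## 3 Examples

Let $m^*(q)$ be the smallest power that is adequate for degree $q$. The results of this section are analytic calculations.

### 3.1 Normal distribution

Here $\mathrm E(\rho^{2s})=\prod_{i=0}^{s-1}(1+2i/k)$. Therefore $\|\rho\|_{2s}\asymp(1+s/k)^{1/2}$ and $\mathcal C(N)\asymp\min\{N,\sqrt{kN}\}$, with absolute constants. Theorem 1(a) gives $m^*(q)=O(qk)$.

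For the converse, apply Theorem 1(b) to links in $k'=\min(k,m)$ of the variables. Then $A^{1+k'/m}\le A^2$, while $\mathcal C(qm)/m\gtrsim\min(q,qk/m)^{1/2}$. Thus

$$m^*(q)\asymp qk$$

for all $q$ above an absolute constant, uniformly in $k$ and $p$.

For $k=1$ the reach of the square can be found exactly. In the orthonormal Hermite basis indexed by $j\ge1$, the quadratic form $\delta(f^2)=\mathrm E\{f^2(W)(W^2-1)\}$ has diagonal entries $2j$. Its only other nonzero entries are $\sqrt{(j+1)(j+2)}$, in positions $(j,j+2)$ and $(j+2,j)$. The leading principal minors of the odd block are $2,6,20,28,-936$, and those of the even block begin $4,20,120,800$. The square is therefore adequate exactly for $q\le8$.

### 3.2 Non-normal distributions

For the power exponential density proportional to $\exp(-c\|z\|^{2\beta})$, the variable $c\|Z\|^{2\beta}$ is gamma distributed. Hence $\|\rho\|_{2s}\asymp s^{1/(2\beta)}$ for fixed $p$, $k$ and $\beta$. For bounded predictors, $\|\rho\|_{2s}$ is bounded. Theorems 1 and 3 now give Table 1.

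**Table 1.** Orders of $\mathcal C(N)$ and $m^*(q)$ for a fixed distribution and large $q$.

| Distribution | $\mathcal C(N)$ | $m^*(q)$ |
|---|---|---|
| Uniform on a ball | $N$ | no power is adequate |
| Power exponential, $\beta>1/2$ | $N^{1-1/(2\beta)}$ | $q^{2\beta-1}$ |
| Power exponential, $\beta=1/2$ | $\log N$ | $\log q$ |
| Power exponential, $\beta<1/2$ | bounded | bounded |
| Lognormal scale mixture, $\sigma\ge1$ | bounded | exactly $2$ |

The values $\beta=5$ and $\beta=0.5$ simulated by Li et al. (2024) require powers of order $q^9$ and $\log q$, respectively.

## 4 Concluding Remarks

One series governs the power of the response needed for polynomial links. When it diverges, polynomials can imitate links that are invisible to any given finite set of powers. When it converges, a fixed number of powers yields an exhaustive, root-$n$ consistent estimator.

The proofs build on classical tools. The three power exponential regimes parallel those of the Markov–Bernstein inequalities for exponential weights (Nevai and Totik, 1986; Lubinsky, 2007). Lemma 3 below is a quantitative Denjoy–Carleman argument in the manner of Bang (1953); see also Koehler and Wu (2025) for approximation under Carleman's condition.

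The results have limits. Student's $t$ distributions are excluded, since they lack the moments needed to treat all degrees. The constant in Theorem 4 depends on the link and can be very large for heavy tails, so no claim is made about finite-sample efficiency. In the divergent case, we show that the number of powers used jointly must grow with $q$, but we determine the sharp order only for a single power.

## A Appendix

### A.1 Proof of Lemma 1

The matrix $\mathrm E\{H(W)ZZ^\top\}$ commutes with every orthogonal map that fixes $\mathrm{Span}(\mathrm B)$ pointwise. If $H$ is a function of $f$, the same holds with $\mathcal S$ in place of $\mathrm{Span}(\mathrm B)$. This gives the decomposition, with $\lambda_0(H)=\mathrm E\{H(W)(\alpha^\top Z)^2\}$ for any unit vector $\alpha\perp\mathrm{Span}(\mathrm B)$.

For imaginary $s$,

$$\mathrm E\{\rho^s(\alpha^\top Z)^2\}=\frac k{k+s}\,\mathrm E(\rho^{s+2}).$$

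For normal $Z$ this is the recursion for the gamma function. Both integrands are homogeneous of degree $s+2$, so the identity holds on the sphere, and hence for every spherical law. Its right side equals $\int r^s\,d\tilde\nu$. By uniqueness of characteristic functions, the law of $\rho$ reweighted by $(\alpha^\top Z)^2$ is $\tilde\nu$.

Since $\theta$ is independent of $(\rho,\alpha^\top Z)$, we obtain $\lambda_0(H)=\int\bar H\,d\tilde\nu$. The trace of $\mathrm E\{H(W)ZZ^\top\}$ on $\mathrm{Span}(\mathrm B)$ is $k\,\mathrm E\{H(W)\rho^2\}=k\int\bar H\,d\nu$. This proves (2). ∎

### A.2 Proof of Theorem 1(a)

In A.2 and A.3, the constants $c_i,r_i,A_i$ depend only on $\kappa$. Jensen's inequality gives $\mathrm E(\rho^4)\le\kappa$. Since $\mathrm E(\rho^2)=1$, we also have $\mathrm E(\rho^{s+2})\ge\mathrm E(\rho^s)$ for $s\ge0$.

Up to an additive constant, $\log\rho$ is the sum of two independent variables with densities proportional to

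$$e^{pt}g(e^t)\qquad\text{and}\qquad e^{kt}(1-e^{2t})^{(p-k)/2-1}1_{\{t<0\}}.$$

Both are log-concave. Convolution and exponential tilting preserve log-concavity. Hence the densities $h$ and $\tilde h$ of $\log r$ under $\nu$ and $\tilde\nu$ are log-concave.

We have $\tilde h(t)=k\int_t^\infty e^{k(t-u)}h(u)\,du$, so $\tilde h'=k(\tilde h-h)$. Write $\tilde h=e^{-\Psi}$ and $\psi(r)=\Psi'(\log r)$, with $\psi=+\infty$ where $\tilde h$ vanishes. Then $\psi$ is nondecreasing, and

$$\psi\,d\tilde\nu=k\,d(\nu-\tilde\nu),\qquad \delta(H)=\int\bar H\psi\,d\tilde\nu. \tag{4}$$

Let $h_0=\tilde h(t_0)$ be the maximum of $\tilde h$. Then $\int\psi_-\,d\tilde\nu=h_0$.

**Lemma 2.** *There are constants $c_0>0$, $r_1\in(0,1/2]$ and $r_2\ge10$ such that:*

*(i) $h_0\ge c_0$, $\psi\le-1/4$ on $(0,r_1]$, and $\psi\ge h_0/2$ on $[r_2,\infty)$;*

*(ii) for each integer $s\ge1$, $\psi(r)<4s$ whenever $r\le y_s:=\|\rho\|_{2s}/3$.*

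*Proof.* For real $s>-k$ we have $\int r^s\,d\tilde\nu=k\,\mathrm E(\rho^{s+2})/(k+s)$. Thus $\int r^2\,d\tilde\nu\le\kappa$ and $\int r^{-1/2}\,d\tilde\nu\le2$. Put $b=\log(2\sqrt\kappa)$. By Markov's inequality, $\tilde h$ has mass at least $1/4$ on $[-3,b]$. So $\tilde h(t_*)\ge c_0:=1/(4b+12)$ for some $t_*\in[-3,b]$, and unimodality gives $|t_0-t_*|\le1/c_0$.

Suppose that $t\le-4$ and $\Psi'(t)>-1/4$. Then $\tilde h\ge c_0e^{-(b-t)/4}$ on $[t,t+1]$, and therefore

$$2\ge\int r^{-1/2}\,d\tilde\nu\ge c_0e^{-b/4-1/2-t/4}.$$

This bounds $t$ from below and yields $r_1$.

If $\Psi'(t_0+2/h_0)<h_0/2$, then $\int\tilde h\ge\int_0^{2/h_0}h_0e^{-h_0v/2}\,dv=2(1-1/e)>1$, which is impossible. We may thus take $r_2=\exp(b+3/c_0)$.

For (ii), suppose that $\psi(r)\ge4s$. Then $\tilde\nu\{(re^v,\infty)\}\le e^{-4sv}$ for $v\ge0$. Hence

$$\frac{\mathrm E(\rho^{2s})}{1+2s}\le\int x^{2s}\,d\tilde\nu(x)\le2r^{2s},$$

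and $\|\rho\|_{2s}\le(2+4s)^{1/(2s)}r<3r$. ∎

Put $N=qm$, $L=y_N$, $R=800r_2$ and $\eta=\mathcal C(N)/m\le1/A$. For $r\le L$, Lemma 2 gives

$$\psi_+(r)\le4\cdot1_{\{r>r_1\}}+4\,\#\{s\le N:y_s<r\}.$$

Since $\mathcal C(N)\ge1$ and $y_s$ is nondecreasing, it follows that

$$\int_0^L\frac{\psi_+(r)}{r^2}\,dr\le\frac4{r_1}+12\,\mathcal C(N)\le A_1\mathcal C(N),\qquad \frac qL\le3\eta,\qquad\frac1m\le\eta. \tag{5}$$

In particular, $L\ge2R$ once $A\ge6R$.

Let $f\ne0$ be centered, of degree at most $q$, and scaled so that $H=|f|^m$ has $\lambda_0(H)=1$. If $\int\bar H\,d\nu\ge2$, then $\delta(H)\ge1$ and we are done. Assume from now on that $\int\bar H\,d\nu<2$.

**Step 1: a bound on a complex disc.** For $z\in\mathbb C$, regard $F(z)=f(z\theta)$ as an element of $L^m$ of the unit sphere. Then $\|F(\pm r)\|^m=\bar H(r)$ for $r>0$. The function $v(z)=\log^+\|F(z)\|$ is continuous and subharmonic, and $v(z)\le q\log|z|+O(1)$ at infinity.

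Let $\Omega$ be the complement of $[-L,-R]\cup[R,L]$ in the Riemann sphere. Let $\omega_z$ be its harmonic measure and $\mathcal G$ its Green function with pole at infinity (see Ransford, 1995). The maximum principle gives $v(z)\le\int v\,d\omega_z+q\mathcal G(z)$. The right side is nonnegative and harmonic on $|z|<R$, so Harnack's inequality yields

$$v(z)\le3\int v\,d\omega_0+3q\,\mathcal G(0),\qquad|z|\le R/2. \tag{6}$$

The maps $z\mapsto z^2$ and $z\mapsto z^{-2}$ reduce both terms to the case of a single interval. The first gives

$$\mathcal G(0)=\tfrac12\log\frac{L+R}{L-R}\le\frac{2R}L.$$

The second sends $\omega_0$ to the arcsine law on $[L^{-2},R^{-2}]$. Thus $\int v\,d\omega_0=\mathrm E\,v(T)$, where

$$T=(R^{-2}\cos^2\varphi+L^{-2}\sin^2\varphi)^{-1/2},\qquad\varphi\text{ uniform on }(0,\pi/2).$$

Since $T\le R/\cos\varphi$, we have $\Pr(T>r)\le R/r$ for all $r>0$. Also $d(\log T)/d\varphi\ge\frac34\sin\varphi\cos\varphi$. The density $\ell$ of $\log T$ therefore satisfies

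$$\mathrm E\log\ell(\log T)\le-\mathrm E\log(\sin\varphi\cos\varphi)=\log4.$$

Because $T\ge R\ge e^{t_0}$, we have $\Psi(\log T)=-\log h_0+\int_0^T\psi_+(r)\,dr/r$. By (5), the Kullback–Leibler divergence of the law of $T$ from $\tilde\nu$ satisfies

$$\mathrm{KL}=\mathrm E\log\ell(\log T)+\mathrm E\,\Psi(\log T)\le\log(4/c_0)+RA_1\mathcal C(N).$$

Jensen's inequality gives

$$m\,\mathrm E\,v(T)\le\mathrm{KL}+\log\int\max(1,\bar H)\,d\tilde\nu\le\mathrm{KL}+\log2.$$

Combining this with (5) and (6), we obtain $v(z)\le A_2\eta$ for $|z|\le R/2$. If $A\ge A_2/\log2$, then $\|F(z)\|\le2$ on that disc.

**Step 2: the link is small near the origin.** By the Schwarz lemma, $\|F(r)-F(0)\|\le8r/R\le0.01$ for $r\le r_2$. Here $F(0)$ is the constant $f(0)$. Since $\mathrm Ef(W)=0$,

$$|f(0)|\Pr(\rho\le r_2)\le0.01+\mathrm E\{|f(W)|1_{\{\rho>r_2\}}\}\le0.01+r_2^{-2}\Big(\int\bar H\,d\nu\Big)^{1/m}\le0.03.$$

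As $\Pr(\rho\le r_2)\ge0.99$, we get $\|F(r)\|\le0.05$ for $r\le r_2$. In particular, $\bar H\le1/10$ on $(0,r_2]$.

**Step 3: conclusion.** It follows that $\int_{(r_2,\infty)}\bar H\,d\tilde\nu\ge9/10$. By (4) and Lemma 2(i),

$$\delta(H)\ge\frac9{10}\cdot\frac{h_0}2-\frac{h_0}{10}\ge\frac{c_0}3 .$$

Taking also $A\ge3/c_0$ completes the proof. ∎

### A.3 Proof of Theorem 1(b)

Let $\mu$ be the sum of $\nu$, $\tilde\nu$ and the law of $\rho$. Put $\mathcal D=\mathcal C(qm)/m$.

**Lemma 3.** *Let $\phi$ be continuous and piecewise linear, with finitely many pieces and compact support in $(0,\infty)$. There is an even polynomial $P$ of degree at most $q$ with $\|\phi-P\|_{L^m(\mu)}\le C_\phi\kappa/\mathcal D$, where $C_\phi$ depends only on $\phi$.*

*Proof.* If $\mathcal D<2$, take $P=0$. Suppose that $\mathcal D\ge2$. The sequence $M_j=\{\mathrm E(\rho^{2jm})\}^{1/(2m)}$ is log-convex, with $M_0=1$ and $M_1\ge1$. So $d_j=M_{j-1}/M_j$ is nonincreasing and at most one. By the Cauchy–Schwarz inequality, $\|x^j\|_{L^m(\mu)}\le3\kappa M_j$.

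By duality, the distance from $\phi$ to the even polynomials of degree at most $q$ equals $\int\phi w\,d\mu$, for some $w$ in the unit ball of $L^{m/(m-1)}(\mu)$ that annihilates them. Put

$$\Phi(\xi)=\frac1{3\kappa}\int w(x)\cos(\xi x)\,d\mu(x).$$

Then $|\Phi^{(j)}|\le M_j$ everywhere, and $\Phi^{(j)}(0)=0$ for $j\le q$.

Let $\xi_l=\frac14\sum_{i=l+1}^qd_i$. We claim that for $l=q,q-1,\dots,0$,

$$|\Phi^{(j)}(\xi)|\le2^{j-l}M_j\qquad(0\le j\le l,\ |\xi|\le\xi_l). \tag{7}$$

This holds for $l=q$. Assume it for $l$, and let $j<l$, $|\xi|\le\xi_l$ and $|t|\le d_l/4$. Taylor's formula, with the remainder controlled by $|\Phi^{(l)}|\le M_l$, gives

$$|\Phi^{(j)}(\xi+t)|\le\sum_{i=0}^{l-j}2^{j+i-l}M_{j+i}\frac{|t|^i}{i!}\le2^{j-l}M_j\,e^{1/2},$$

because $M_{j+i}\le M_jd_l^{-i}$. This proves (7) for $l-1$.

Carleman's inequality states that $\sum_j(d_1\cdots d_j)^{1/j}\le e\sum_jd_j$. Hence

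$$D_0:=\sum_{j=1}^qd_j\ge\frac1e\sum_{j=1}^q\frac1{\|\rho\|_{2jm}}\ge\frac{\mathcal D-1}e.$$

Taking $l=\lfloor D_0/2\rfloor$ in (7) gives $|\Phi|\le2^{1-D_0/2}$ on $[0,D_0/8]$.

Finally, $\phi(x)=\int_0^\infty\hat\phi(\xi)\cos(\xi x)\,d\xi$ with $|\hat\phi(\xi)|\le C'_\phi/(1+\xi^2)$. The distance is therefore

$$3\kappa\int_0^\infty\hat\phi\,\Phi\,d\xi\le3\kappa C'_\phi\big(\pi2^{-D_0/2}+8/D_0\big),$$

which proves the lemma. ∎

Let $\phi_1$ and $\phi_2$ be the symmetric tent functions of height one supported on $[r_1/3,2r_1/3]$ and $[2r_1/3,r_1]$. Choose a linear combination $\phi$ with $\mathrm E\phi(\rho)=0$ whose larger coefficient has absolute value one. Then $|\phi|\ge1/2$ on an interval $[x_1,x_2]\subset(0,r_1]$ of length $r_1/6$.

We have $\nu\{(0,1/2)\}\le1/4$ and $\nu\{(2\sqrt\kappa,\infty)\}\le1/4$. The definition of $\tilde\nu$ then gives

$$\tilde\nu([x_1,x_2])\ge\tfrac12(x_2^k-x_1^k)(2\sqrt\kappa)^{-k}\ge c_1^k.$$

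Apply Lemma 3 to both tents to obtain an even polynomial $P$ close to $\phi$. Put $f_-(w)=P(\|w\|)-\mathrm EP(\rho)$. This is a centered polynomial of degree at most $q$. As a function of $\|w\|$, it is within $\epsilon=A_3/\mathcal D$ of $\phi$ in $L^m(\mu)$. Using $\psi\le-1/4$ on $(0,r_1]$ and $\psi\,d\tilde\nu\le k\,d\nu$ elsewhere, we obtain

$$\delta(|f_-|^m)\le-\tfrac14\big(\tfrac12c_1^{k/m}-\epsilon\big)_+^m+k\epsilon^m.$$

Since $4k\le4^k$, this is negative when $\epsilon<\frac14(c_1/4)^{k/m}$. That inequality follows from $\mathcal D\ge A^{1+k/m}$ if $A$ is large enough. We also take $A\ge4$, so that $q\ge\mathcal D\ge4$.

Let $f_+(w)=w$ if $k=1$, and $f_+(w)=\sum_iw_i^4-3\|w\|^4/(k+2)$ if $k\ge2$. This polynomial is nonzero, centered and homogeneous, so (2) gives $\delta(|f_+|^m)>0$. The two signs show that $f_-$ and $f_+$ are not proportional. By continuity, some nonzero $f$ on the segment between them has $\delta(|f|^m)=0$.

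For $k\ge2$, this $f$ is invariant under signed permutations of the coordinates. So for every $k$, the matrix $\Gamma(|f|^m)$ is scalar on $\mathrm{Span}(\mathrm B)$. Its trace is zero, and therefore it vanishes. ∎

### A.4 Proof of Theorem 2

**Part (a).** We may take $\mathrm{Span}(\mathrm B)=\mathcal S$. Let $j=\dim V<k$, $p'=p-j$, $k'=k-j$ and $\mathcal S'=\mathcal S\cap V^\perp$.

**Step 1: conditional distributions.** We show that some even $m$ has the following property for all $j<k<p/2$.

> $(\ast)$ For $u$ in a subset of $V$ of positive Lebesgue measure, $m$ is adequate for every degree under the law of $QZ$ given $\Pi Z=u$, with $k'$ indices.

Rescaling a law does not affect adequacy. For $j=0$ there is no conditioning, and Theorem 1(a) applies directly.

Let $j\ge1$ and $u\ne0$. Convergence of the series forces unbounded support, so $g>0$ everywhere. The conditional density on $V^\perp$ is proportional to $g\{(\|u\|^2+\|x\|^2)^{1/2}\}$. After standardization it satisfies Assumption 1, because a nonincreasing concave function of the convex function $\frac12\log(\|u\|^2+e^{2t})$ is concave.

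For $r\ge\|u\|$ we have $g\{(\|u\|^2+r^2)^{1/2}\}\ge g(2r)$. Hence there is $c_u>0$ such that, for all large $s$,

$$\mathrm E(\|QZ\|^{2s}\mid\Pi Z=u)\ge c_u4^{-s}\,\mathrm E\big(\|Z\|^{2s-j}1_{\{\|Z\|>2\|u\|\}}\big)\ge\tfrac12c_u4^{-s}\,\mathrm E\|Z\|^{2s-j}.$$

The numbers $a_s=(\mathrm E\|Z\|^{2s-j})^{-1/(2s-j)}$ are summable. Considering the cases $a_s\ge2^{-s}$ and $a_s<2^{-s}$ shows that $a_s^{1-j/(2s)}\le2^{j/2}(a_s+2^{-s})$. So the conditional Carleman series converges.

The sum of this series and the conditional kurtosis are finite measurable functions of $\|u\|$. They are therefore bounded on a set of positive measure. There are finitely many pairs $(j,k)$, so Theorem 1(a) gives $(\ast)$ for every sufficiently large even $m$.

**Step 2: property $(\ast)$ implies the assertion.** Since $V\ne\mathcal S$, for almost every $u$ the link is a nonconstant polynomial of the remaining coordinates when $\Pi Z=u$. Let $\Pi'$ be the projection onto $\mathcal S'$, let $\alpha\perp\mathcal S$ be a unit vector, and put

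$$t_l(u)=\mathrm E\big[Y^l\{\|\Pi'Z\|^2-k'(\alpha^\top Z)^2\}\mid\Pi Z=u\big].$$

Then $t_0=0$. Each $\mathrm E(Y^l\mid Z)$ is a monic polynomial of degree $l$ in $f(W)$. Hence, for fixed $u$, the function $[f(W)-\mathrm E\{f(W)\mid\Pi Z=u\}]^m$ is a linear combination of these polynomials with $l\le m$. By $(\ast)$, some $t_l(\Pi Z)$ with $1\le l\le m$ is nonzero with positive probability.

Put $\tau_l(\xi)=\mathrm E\{t_l(\Pi Z)e^{i\xi^\top\Pi Z}\}$, and let $\xi$ be standard normal in $\mathbb R^p$. Uniqueness and continuity of Fourier transforms give

$$\gamma:=\sum_{l=1}^m\mathrm E_\xi|\tau_l(\xi)|^2>0.$$

Moreover,

$$\Lambda_m(V)=\sum_{l=1}^m\mathrm E_\xi\{K_l(\xi)K_l(\xi)^*\},\qquad K_l(\xi)=\mathrm E\{Y^le^{i\xi^\top\Pi Z}D(Z)\}.$$

By the symmetry argument of Lemma 1, $K_l(\xi)$ is block diagonal with respect to $V\oplus\mathcal S'\oplus\mathcal S^\perp$. It vanishes on $V$, equals $-\tau_l/p'$ times the identity on $\mathcal S^\perp$, and has trace $\tau_l(p-k)/p'$ on $\mathcal S'$.

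Thus $\Lambda_m(V)$ is zero on $V$ and has eigenvalue $\gamma/p'^2$ on $\mathcal S^\perp$. By the Cauchy–Schwarz inequality, its mean eigenvalue on $\mathcal S'$ is at least

$$\frac{\gamma(p-k)^2}{(k'p')^2}>\frac\gamma{p'^2},$$

since $p-k>k\ge k'$. This proves (a).

**Part (b).** We may assume that $m\ge2$. The signed measure $\nu-\tilde\nu$ is nonzero, has no atoms and has total mass zero. Choose disjoint Borel sets $E_1^\pm,\dots,E_m^\pm$ with $(\nu-\tilde\nu)(E_i^\pm)=\pm c$ for some $c>0$. For $t\in\mathbb R^m$ let

$$\phi_t=\sum_{i=1}^m\big\{(i+t_i)1_{E_i^+}+i\,1_{E_i^-}\big\}.$$

Then

$$\int\phi_t^l\,d(\nu-\tilde\nu)=c\sum_{i=1}^m\{(i+t_i)^l-i^l\},\qquad l=1,\dots,m. \tag{8}$$

This polynomial map of $t$ vanishes at $0$. Its Jacobian matrix there is $(c\,l\,i^{l-1})_{l,i}$, a rescaled Vandermonde matrix, which is invertible.

Since $\mathcal C(\infty)=\infty$, Lemma 3 shows that even polynomials are dense in $L^m(\mu)$. Replace the $2m$ indicators by close even polynomial approximants. By Hölder's inequality, the coefficients of the map (8) change arbitrarily little. By the implicit function theorem, the perturbed map has a zero near $0$.

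We obtain an even polynomial $P$, as close to $\phi_0$ as we wish, with $\int P^l\,d(\nu-\tilde\nu)=0$ for $l\le m$. It is nonconstant because $\phi_0$ is. The radial link $f(w)=P(\|w\|)$ has $\mathcal S=\mathrm{Span}(\mathrm B)$ and $\mathrm E\{f^l(W)Z\}=0$. Each $\Gamma(f^l)$ is scalar on $\mathcal S$ with trace zero, so it vanishes. Expanding $\{f(W)+\varepsilon\}^l$ finishes the proof. ∎

### A.5 Proof of Theorem 3

**Part (a).** Put

$$a(s)=\mathrm E(\rho^s),\qquad\tilde a(s)=\frac k{k+s}\,a(s+2),\qquad b(s)=s\,\tilde a(s).$$

By (2), $\delta(H)=b(s)$ when $\bar H(r)=r^s$. The sequences $a(2s)$ and $\tilde a(2s)$ are obtained from $e_s$ and $e_{s+1}$ by multiplication by log-convex sequences, so they satisfy the assumed inequality too. Summing second differences of logarithms gives, for even $s\ge2d$,

$$a(s)^2\le50^{-d^2}a(s-2d)\,a(s+2d), \tag{9}$$

and likewise for $\tilde a$.

Write a nonzero centered link as $f(r\theta)=\sum_{i=0}^qr^iu_i(\theta)$, with $u_i$ homogeneous of degree $i$. Then

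$$\delta(f^2)=\sum_{i,j}b(i+j)\,\mathrm E(u_iu_j),\qquad u_0=-\sum_{i\ge1}a(i)\,\mathrm E(u_i).$$

Terms with $i+j$ odd vanish, and $\mathrm E(u_i)=0$ for odd $i$. The diagonal terms sum to $J=\sum_{i\ge1}b(2i)\,\mathrm E(u_i^2)>0$.

For $i\ge1$ and $j=i+2d$, (9) gives

$$\frac{b(i+j)}{\sqrt{b(2i)b(2j)}}\le\frac{i+j}{2\sqrt{ij}}\,50^{-d^2/2}\le\sqrt{1+d}\;50^{-d^2/2}.$$

The off-diagonal terms with $i,j\ge1$ therefore have total absolute value at most $2J\sum_{d\ge1}\sqrt{1+d}\;50^{-d^2/2}\le0.41J$.

For $i=2d\ge2$, (9) and $a(2i)\le a(2i+2)$ give

$$\frac{a(i)^2}{b(2i)}\le\Big(\frac1{2i}+\frac1k\Big)50^{-d^2}\le\frac54\,50^{-d^2},\qquad\frac{b(i)^2}{b(2i)}\le d\,50^{-d^2}.$$

These bounds sum over $d\ge1$ to less than $0.026$ and $0.021$. By the Cauchy–Schwarz inequality, the terms containing $u_0$ contribute at most $2(0.026\times0.021)^{1/2}J\le0.05J$ in absolute value. Hence $\delta(f^2)\ge J/2>0$.

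**Part (b).** Write $Z=SG$, with $\log S$ normal of variance $\sigma^2$. Moments of $\|G\|$ are log-convex, so $e_{s-1}e_{s+1}/e_s^2\ge e^{4\sigma^2}>50$.

Given $\Pi Z=u$, the vector $QZ$ is again a normal scale mixture. The conditional density of $\log S$ is proportional to an $\mathrm N(c,\sigma^2)$ density, with $c$ independent of $u$, multiplied by $w_u(t)=\exp(-\|u\|^2e^{-2t}/2)$. Therefore

$$\mathrm E(S^{2s}\mid\Pi Z=u)=e^{2cs+2\sigma^2s^2}\,\frac{\zeta_u(s)}{\zeta_u(0)},\qquad\zeta_u(s)=\mathrm E\,w_u(c+2s\sigma^2+\sigma G_0).$$

The function $\zeta_u$ is nondecreasing and at most one, so the conditional moment ratios are at least $e^4\zeta_u(0)$. As $u\to0$, $\zeta_u(0)\to1$. Part (a) thus applies for all sufficiently small $u$. This is property $(\ast)$ with $m=2$, and Step 2 of A.4 completes the proof. ∎

### A.6 Proof of Theorem 4

Fix a round $j$ of the algorithm. Regard the centering vector, the standardizing matrix and $\Pi$ as a free parameter $\vartheta$ in a large Euclidean ball. The summand of the U-statistic is smooth in $\vartheta$. Each of its derivatives is bounded on the ball by $(1+|Y|^m)(1+|Y'|^m)$ times a polynomial in $\|X\|$ and $\|X'\|$, and this bound is square integrable.

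Each derivative of the U-statistic therefore has variance $O(1/n)$, uniformly in $\vartheta$. By the Sobolev embedding theorem, the U-statistic is within $O_p(n^{-1/2})$ of its mean uniformly on the ball. The mean is Lipschitz in $\vartheta$, and the sample mean and covariance matrix are root-$n$ consistent.

Suppose that $\hat V$ is within $O_p(n^{-1/2})$ of a possibly random $j$-dimensional subspace $V\subsetneq\mathcal S$. This is trivial for $j=0$. The matrix in Step 2 of Algorithm 1 is then $\Lambda_m(V)+O_p(n^{-1/2})$.

By A.4, the largest eigenvalue of $\Lambda_m(V)$ exceeds all of its eigenvalues on $V\oplus\mathcal S^\perp$. This gap is continuous on the compact set of $j$-dimensional subspaces of $\mathcal S$, so it is bounded away from zero. Projecting the eigenvector equation onto $V\oplus\mathcal S^\perp$ shows that the new unit vector is within $O_p(n^{-1/2})$ of $\mathcal S\cap V^\perp$. This proves the induction step.

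After the last round, $\hat V$ is within $O_p(n^{-1/2})$ of $\mathcal S$. Multiplication by $S_n^{-1/2}=\Sigma^{-1/2}+O_p(n^{-1/2})$ gives the result. ∎
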